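# Decision Making with Arbitrary Belief Functions by Mixed Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends the mixed utility theory of Giang and Shenoy from partially consonant belief functions to all belief functions on finite frames. A belief function can usually be written in many ways as a probability mixture of possibility functions, and these ways give different utilities. We state four elementary rules for the reduction of compound lotteries and prove that they select exactly one mixture for every belief function. This yields a necessary and sufficient representation theorem, with no parameters beyond those of the partially consonant theory. When the set of prizes is rich, no further mixture can be declared reducible without contradiction.

## 1 Introduction

Dempster-Shafer belief functions [16] include probability functions and possibility functions. Each of these two classes has its own utility theory, namely linear utility and binary utility. Giang and Shenoy [9] joined the two for Walley's partially consonant belief functions (pcb) [18]. The foci of a pcb form chains that lie in disjoint blocks of the frame. Theorem 5 of [9] evaluates a lottery by finding a binary utility in each block, converting it to a number, and averaging over the blocks.

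The restriction to pcb remains in the journal version [10], and it is severe. It excludes any evidence with two foci that overlap without being nested. Even a probability function with two or more foci leaves the class when it is slightly discounted. Denœux's survey [5] questions whether the restriction has any justification outside statistical inference. The theories of Jaffray [12] and of Denœux and Shenoy [6] cover all belief functions, but they are linear in the masses, and binary utility in general is not.

In this paper we remove the restriction. The obstacle is that a general belief function has no blocks. It can still be decomposed into possibility functions, but in many ways, and one cannot be indifferent among all of them. We therefore ask only that reducibility be preserved by a few simple operations on compound lotteries. These operations turn out to reach every belief function, and never to reach the same one through two different decompositions. As a result, each mixed utility for pcb has exactly one extension to all belief functions that satisfies our axioms.

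Section 2 gives the rules and proves the decomposition theorem. Section 3 lists the axioms, proves the representation theorem, and shows that the reduction axiom cannot be strengthened. Section 4 works through an example, Section 5 discusses related literature, and Section 6 concludes.

## 2 Regular Decompositions of Belief Functions

A *frame* $\Theta$ is a finite nonempty set. A *basic probability assignment* (bpa) $m$ is a probability distribution on its nonempty subsets. The sets of positive mass are the *foci*, and $Pl(A)=\sum_{B\cap A\ne\emptyset}m(B)$. We write $\delta_B$ for the bpa whose only focus is $B$.

Two sets are *nested* if one contains the other, equality included. A *chain* is a family of pairwise nested sets. A bpa $\nu$ is *consonant* if its foci form a chain. Its possibility distribution is $\pi_\nu(\theta)=\sum_{B\ni\theta}\nu(B)$, and its plausibility is $Pl(A)=\max_{\theta\in A}\pi_\nu(\theta)$. The map $\nu\mapsto\pi_\nu$ is a bijection onto the functions $\Theta\to[0,1]$ with maximum 1. A pcb is a bpa $\sum_i p_i\nu_i$, where the $\nu_i$ are consonant and are carried by disjoint blocks of $\Theta$.

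A *mixture* $\mu$ is a finitely supported probability distribution on the consonant bpas of a frame. Its *branches* are the $\nu$ with $\mu(\nu)>0$. We call $\mu$ a *decomposition* of the bpa
$$m=\sum_\nu \mu(\nu)\,\nu ,$$
and we call the foci of $m$ the foci of $\mu$. A mixture describes a chance move that is followed by possibilistic uncertainty.

The *regular* mixtures are the smallest class, taken over all frames, that obeys the following rules.

**R1 (Probability)** A mixture whose branches all have the form $\delta_{\{\theta\}}$ is in the class.

**R2 (Nesting)** Let $\mu,\mu'$ be in the class and on the same frame. Suppose every focus of $\mu$ is a proper subset of every focus of $\mu'$. Draw $\nu$ from $\mu$ and $\nu'$ from $\mu'$ independently. For $0<r<1$, the distribution of $r\nu+(1-r)\nu'$ is in the class.

**R3 (Reinterpretation)** Let $\mu$ be in the class. Let $h$ map its foci to nonempty subsets of some frame, so that sets that are not nested go to sets that are not nested. Draw $\nu$ from $\mu$ and put $h\nu=\sum_B\nu(B)\delta_{h(B)}$. If $h\nu$ is consonant with positive probability, then its distribution conditional on being consonant is in the class.

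**R4 (Closure)** If the mixtures $\mu_n$ are in the class, have their branches in one fixed finite set, and converge to $\mu$, then $\mu$ is in the class.

In Section 3, the regular mixtures are those whose chance move the decision maker may ignore. R1 says this of ordinary probability. R2 says that two ignorable moves remain ignorable together if they are independent and one concerns only finer evidence than the other. When $\mu'$ has the single branch $\delta_\Theta$, R2 is Shafer's discounting applied to each branch.

For R3, think of the foci as the meanings of messages. The messages receive new meanings, and messages that were dissonant stay dissonant. Outcomes of the chance move that are no longer consonant are removed by Bayes' rule. Renaming the states is a special case. R4 is an Archimedean condition on the probabilities of the move.

**Theorem 1** *Every bpa $m$ has exactly one regular decomposition $\mu_m$. It has the following properties.*

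*(a) If $m$ is consonant, then $m$ is the only branch of $\mu_m$.*

*(b) If $m=\sum_i p_im_i$ and no focus of $m_i$ is nested with a focus of $m_j$ for $i\neq j$, then $\mu_m=\sum_i p_i\mu_{m_i}$. In particular, the regular decomposition of a pcb is its decomposition into blocks.*

*(c) Among the decompositions of $m$, $\mu_m$ minimizes the information that the chance move gives about the focus,*
$$I(\mu)=\sum_\nu\mu(\nu)\sum_B\nu(B)\log\frac{\nu(B)}{m(B)} .$$
*Among the minimizers, it is the one of greatest entropy.*

The proof rests on an explicit description of the regular mixtures. A *weighted family* $(F,c)$ consists of a family $F$ of nonempty subsets of a frame and weights $c(B)>0$ such that
$$c(C):=\sum_{B\in C}c(B)\le 1\qquad\text{for every chain } C\subseteq F. \tag{1}$$
A chain is *tight* if $c(C)=1$. A tight chain is a maximal chain of $F$. It defines a consonant bpa $\nu_C$, which has mass $c(B)$ on each $B\in C$.

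A distribution $p$ on the tight chains has *product form* if
$$p(C)\propto\prod_{B\in C}\gamma(B)\qquad\text{for some }\gamma:F\to(0,\infty). \tag{2}$$
Let $E(F,c)$ be the closure of the set of these distributions. A mixture is *balanced* if it selects $\nu_C$ with probability $p(C)$, for some $(F,c)$ and some $p\in E(F,c)$.

We will use the following *restriction property*. Suppose $G\subseteq F$ and $p\in E(F,c)$ gives positive probability to the event $C\subseteq G$. Then $p$ conditioned on this event lies in $E(G,c|_G)$. This is clear for product forms, and it passes to limits. In particular, we can always take $F$ to be the set of foci of a balanced mixture, and we do so from now on.

Write $1_C$ for the indicator vector of $C$ and $H$ for Shannon entropy. The *mean* of $p$ is $\sum_Cp(C)1_C$. The first lemma is a standard form of Birch's theorem [1, 3]. The second combines it with the factorization of Csiszár, Körner, Lovász, Marton and Simonyi [4]. We include the short proofs.

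**Lemma 1** *Let $a$ be a convex combination of indicators of tight chains. Exactly one $p\in E(F,c)$ has mean $a$. It maximizes entropy among the distributions on tight chains with mean $a$.*

**Proof:** Let $p^0$ have mean $a$, and let $p^\varepsilon$ be its mixture with the uniform distribution, which gets weight $\varepsilon$. Let $q^\varepsilon$ maximize entropy among the distributions with the same mean as $p^\varepsilon$. It is strictly positive, since otherwise a small move toward $p^\varepsilon$ would raise the entropy. By Lagrange multipliers, $\log q^\varepsilon(C)$ is an affine function of $1_C$. So $q^\varepsilon$ has product form. Any limit point as $\varepsilon\to0$ lies in $E(F,c)$ and has mean $a$.

Now let $p\in E(F,c)$ have mean $a$, and take product forms $q_n\to p$. Let $p'$ be any distribution with mean $a$. Since $\log q_n(C)$ is affine in $1_C$, Gibbs' inequality gives
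$$-\sum_Cp(C)\log q_n(C)=-\sum_Cp'(C)\log q_n(C)\ge H(p').$$
The left side tends to $H(p)$. Thus $p$ is the entropy maximizer, which is unique by strict concavity. ∎

**Lemma 2** *Every bpa $m$ has exactly one balanced decomposition.*

**Proof:** Let $F$ be the set of foci of $m$, and let $Z$ be the convex hull of the indicators of all chains in $F$. The set $Z$ is compact and contains a strictly positive vector. Hence the strictly concave problem
$$\text{maximize }\sum_{B\in F}m(B)\log a(B)\quad\text{over } a\in Z \tag{3}$$
has a unique solution, and this solution is strictly positive.

For a strictly positive $a\in Z$, put $c(B)=m(B)/a(B)$. The derivative of the objective at $a$ in the direction $1_C-a$ is $c(C)-1$. So $a$ solves (3) iff $c$ satisfies (1).

For existence, let $a$ solve (3). Since $\sum_Bc(B)a(B)=1$, any expression of $a$ as a convex combination of chain indicators uses only tight chains. By Lemma 1 there is $p\in E(F,c)$ with mean $a$. Then $\sum_Cp(C)\nu_C(B)=c(B)a(B)=m(B)$.

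For uniqueness, let $(F,c')$ and $p'$ give a balanced decomposition of $m$, and let $a'$ be the mean of $p'$. Then $c'=m/a'$ satisfies (1), so $a'$ solves (3). Hence $a'=a$ and $c'=c$. By Lemma 1, $p'=p$. ∎

**Lemma 3** *Every regular mixture is balanced.*

**Proof:** We check that the class of balanced mixtures obeys each rule.

For R1, take $c\equiv1$ and let $\gamma(\{\theta\})$ be the probability of $\delta_{\{\theta\}}$.

For R2, let $(F,c)$ and $(F',c')$ be the two weighted families. They are disjoint. Give $F\cup F'$ the weights $rc$ on $F$ and $(1-r)c'$ on $F'$. Its chains are the unions $C\cup C'$ of a chain of $F$ and a chain of $F'$, either of which may be empty. So (1) holds, and $C\cup C'$ is tight iff both parts are tight. In that case $\nu_{C\cup C'}=r\nu_C+(1-r)\nu_{C'}$. An independent product of product forms has product form, and this passes to limits.

For R3, let $\mu$ be given by $(F,c)$ and $p$. Put $G=h(F)$ and $c'(A)=c(h^{-1}(A))$ for $A\in G$. By the condition on $h$, the preimage of a chain $D\subseteq G$ is a chain. Hence $c'(D)=c(h^{-1}(D))\le1$.

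Suppose $C$ is tight and $h(C)$ is a chain. Then $h^{-1}(h(C))$ is a chain containing $C$, so it equals $C$. Therefore $D\mapsto h^{-1}(D)$ is a bijection from the tight chains of $(G,c')$ onto the tight chains $C$ for which $h\nu_C$ is consonant. For corresponding chains we have $h\nu_C=\nu_D$, and
$$\prod_{B\in C}\gamma(B)=\prod_{A\in D}\gamma'(A),\qquad\text{where }\gamma'(A)=\prod_{B\in h^{-1}(A)}\gamma(B).$$
Thus the operation in R3 takes product forms to product forms. It is continuous at $p$, because the conditioning event has positive probability. So its result lies in $E(G,c')$.

For R4, let $\mu_n$ be given by $(F_n,c_n)$ and $p_n$, and let $F$ be the set of foci of $\mu$. For large $n$, every branch of $\mu$ is a branch of $\mu_n$. Then $F\subseteq F_n$, and $c_n(B)=\nu(B)$ for any branch $\nu$ of $\mu$ that has $B$ as a focus. So $c=c_n|_F$ does not depend on $n$, and the branches of $\mu$ come from tight chains of $(F,c)$.

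Condition $p_n$ on the event $C\subseteq F$, whose probability tends to 1. By the restriction property, the conditional distributions lie in the closed set $E(F,c)$. Their limit gives $\mu$. ∎

**Lemma 4** *Every balanced mixture is regular.*

**Proof:** By R4, it suffices to treat a weighted family $(F,c)$ with a distribution of product form (2). We cut the foci into layers, build the layers independently, and join them by R3.

Following [2], let $y(B)$ be the largest weight of a chain whose greatest member is $B$, and put
$$J(B)=(\,y(B)-c(B),\ y(B)\,]\subseteq(0,1].$$
If $B\subsetneq B'$, then $y(B')\ge y(B)+c(B')$, so $J(B)$ and $J(B')$ are disjoint.

Cut $(0,1]$ at the endpoints of all these intervals. Let the pieces have lengths $r_1,\dots,r_k>0$. Let $F_j$ be the set of those $B$ for which $J(B)$ contains piece $j$. No two distinct members of $F_j$ are nested, and
$$c(B)=\sum_{j:\,B\in F_j}r_j . \tag{4}$$
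For a chain $C$ we therefore have $c(C)=\sum_jr_j|C\cap F_j|$, with each $|C\cap F_j|\le1$. So $C$ is tight iff it meets every $F_j$. Since a tight chain exists, no $F_j$ is empty.

Let $n(B)\ge1$ be the number of $j$ with $B\in F_j$. Draw $X_j\in F_j$ independently for $j=1,\dots,k$, choosing $B$ with probability proportional to $\gamma(B)^{1/n(B)}$. On the auxiliary frame $\Omega=\{(j,B):B\in F_j\}$, define
$$S(j,B)=\{(j,B)\}\cup\{(i,B')\in\Omega:i<j\}.$$
Distinct sets with the same $j$ are not nested. So the distribution of $\delta_{S(j,X_j)}$ is regular, by R1 and R3. For $i<j$, each $S(i,\cdot)$ is a proper subset of each $S(j,\cdot)$. By repeated use of R2, the distribution of $\sum_jr_j\delta_{S(j,X_j)}$ is regular.

Apply R3 to this mixture with $h(S(j,B))=B$. This is allowed, because two foci that are not nested have the same $j$ and so go to distinct members of $F_j$. The image $\sum_jr_j\delta_{X_j}$ is consonant iff $C=\{X_1,\dots,X_k\}$ is a chain. In that case $C\cap F_j=\{X_j\}$ for all $j$. Hence $C$ is tight, and by (4) the image is $\nu_C$.

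Conversely, each tight chain $C$ arises from exactly one tuple $(X_1,\dots,X_k)$. In this tuple each $B\in C$ appears $n(B)$ times, so its probability is proportional to $\prod_{B\in C}\gamma(B)$. Thus R3 produces the given mixture. ∎

**Proof of Theorem 1:** By Lemmas 3 and 4, a mixture is regular iff it is balanced. Lemma 2 then gives existence and uniqueness. For (a), take $c=m$.

For (b), discard the terms with $p_i=0$, and take the union of the weighted families $(F_i,c_i)$ of the $\mu_{m_i}$. Each chain of the union lies in one $F_i$, so (1) holds. A tight chain of $F_i$ contains exactly one minimal member of $F_i$. Multiplying $\gamma$ by a constant on these minimal members therefore multiplies the product in (2) by that constant, for every tight chain of $F_i$. It follows that mixing product forms on the $F_i$ with the probabilities $p_i$ gives a product form on the union. Passing to limits shows that $\sum_ip_i\mu_{m_i}$ is balanced.

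For (c), let $a$ and $c$ be as in Lemma 2. For every decomposition $\mu$ of $m$,
$$I(\mu)=\sum_\nu\mu(\nu)\sum_B\nu(B)\log\frac{\nu(B)}{c(B)}\;-\;\sum_Bm(B)\log a(B).$$
The foci of a branch $\nu$ form a chain, which has weight at most 1. By Gibbs' inequality the inner sum is nonnegative, and it vanishes iff $\nu=\nu_C$ for a tight chain $C$. So the minimizers of $I$ are the distributions on tight chains with mean $a$. Lemma 1 finishes the proof. ∎

The proof also shows how to find $\mu_m$. Solve (3), put $c=m/a$, and take the maximum entropy distribution on tight chains with mean $a$.

## 3 Mixed Utility

Let $W$ be a set of prizes, finite or infinite, with two distinguished members $\overline w$ and $\underline w$. A *lottery* is a pair $(m,d)$, where $m$ is any bpa on a frame $\Theta$ and $d:\Theta\to W$ is an act. Lotteries that differ only in the names of the states are identified. A lottery is *probabilistic* if its foci are singletons, and *possibilistic* if $m$ is consonant. A prize is a lottery on a frame with one state.

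Compounds of lotteries $L_i=(m_i,d_i)$ are lotteries on the disjoint union of their frames, with act $d_i$ on the $i$-th part. There are two kinds.

- For probabilities $p_i$, the compound $[p_i/L_i]_i$ has bpa $\sum_ip_im_i$.
- For possibilistic $L_i$ and numbers $\pi_i\in[0,1]$ with maximum 1, the compound $[\pi_i/L_i]^\Pi_i$ is the possibilistic lottery with distribution $\pi_i\,\pi_{m_i}(\theta)$ on the $i$-th part.

The binary utility scale of [9] is
$$\mathcal B=\{\langle\lambda,\rho\rangle\in[0,1]^2:\max(\lambda,\rho)=1\}.$$
It is totally ordered by $\langle\lambda,\rho\rangle\geqslant\langle\lambda',\rho'\rangle$ iff $\lambda\ge\lambda'$ and $\rho\le\rho'$. Scalar multiples and maxima of pairs are taken componentwise. The *canonical* lotteries are
$$P(q)=[q/\overline w,(1-q)/\underline w],\qquad K\langle\lambda,\rho\rangle=[\lambda/\overline w,\rho/\underline w]^\Pi .$$

Any theory of this kind must limit the reduction of compound lotteries. The reduction axiom of [9] is worded for Dempster conditioning on arbitrary events, and in that generality it contradicts monotonicity, even for pcb.

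To see this, take $\Theta=\mathbb Z_3\times\mathbb Z_3$ with mass $1/3$ on each row $\{i\}\times\mathbb Z_3$. Every column has plausibility 1, and conditioning on a column gives the uniform probability. Let $T\subseteq\mathbb Z_3$ have $k\in\{1,2\}$ elements. Consider the act that pays $\overline w$ at $(i,j)$ when $i\in T$, and the act that pays $\overline w$ when $i+j\in T$. Both pay $\underline w$ otherwise. Over the columns they give the same compound, which has $P(k/3)$ on each of three fully plausible branches. The first reduces to $P(k/3)$ and the second to $K\langle1,1\rangle$. Hence $P(1/3)\sim P(2/3)$.

The proof in [9] needs only reduction within probability, reduction within possibility, and reduction over the blocks of a pcb. Our axiom keeps all three. Given a preference $\succeq$ on lotteries, call a decomposition $\mu$ of $m$ *reducible* if
$$(m,d)\sim[\mu(\nu)/(\nu,d)]_\nu\qquad\text{for every act }d.$$
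Apart from B2, the axioms below are those of [9], stated for the larger domain.

**B1 (Ordering of prizes)** Any two prizes are comparable, $\overline w\succ\underline w$, and $\overline w\succeq w\succeq\underline w$ for all $w\in W$.

**B2 (Reduction)** (a) Two probabilistic lotteries, or two possibilistic lotteries, are indifferent if they give each prize the same plausibility. (b) Every regular mixture is reducible.

**B3 (Continuity of prizes)** For each $w\in W$ there is $b\in\mathcal B$ with $w\sim K(b)$.

**B4 (Substitutability)** If $L_i\sim L_i'$ for all $i$, then $[p_i/L_i]_i\sim[p_i/L'_i]_i$. If all these lotteries are possibilistic, then also $[\pi_i/L_i]^\Pi_i\sim[\pi_i/L'_i]^\Pi_i$.

**B5 (Transitivity)** The relation $\succeq$ is reflexive and transitive.

**B6 (Monotonicity)** $P(q)\succeq P(q')$ iff $q\ge q'$, and $K(b)\succeq K(b')$ iff $b\geqslant b'$.

**B7 (Equivalence between forms)** For each $b\in\mathcal B$ there is $q$ with $K(b)\sim P(q)$.

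By Theorem 1(b), the only regular decomposition of a pcb is the one into blocks. So the rules R2–R4 add no assumption about pcb lotteries. Their content concerns the belief functions that [9] does not treat.

**Theorem 2** *A relation $\succeq$ on the lotteries over all belief functions satisfies B1–B7 iff there are*

- *a function $qu:W\to\mathcal B$ with $qu(\overline w)=\langle1,0\rangle$ and $qu(\underline w)=\langle0,1\rangle$, and*
- *a strictly increasing function $t:\mathcal B\to[0,1]$ with $t\langle1,0\rangle=1$ and $t\langle0,1\rangle=0$,*

*such that $L\succeq L'$ iff $u(L)\ge u(L')$, where*
$$u(m,d)=\sum_\nu\mu_m(\nu)\;t\Big(\max_{\theta\in\Theta}\ \pi_\nu(\theta)\,qu(d(\theta))\Big). \tag{5}$$
*The functions $qu$ and $t$ are unique.*

**Proof:** For a possibilistic lottery, write $qu(\nu,d)=\max_\theta\pi_\nu(\theta)\,qu(d(\theta))$. This pair lies in $\mathcal B$.

Assume the axioms. Once Theorem 1 is available, this direction follows the argument of [9]. Define $qu$ and $t$ by $w\sim K(qu(w))$ and $K(b)\sim P(t(b))$. These values exist by B3 and B7. By B5 and B6 they are unique, and $t$ is strictly increasing. The values at the endpoints follow from B2(a).

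A possibilistic lottery $(\nu,d)$ is the compound $[\pi_\nu(\theta)/d(\theta)]^\Pi_\theta$. By B4, each prize in it can be replaced by $K(qu(d(\theta)))$. The resulting lottery is possibilistic, and the plausibilities it gives to $\overline w$ and $\underline w$ are the two components of $qu(\nu,d)$. By B2(a),
$$(\nu,d)\sim K(qu(\nu,d))\sim P\big(t(qu(\nu,d))\big).$$
For an arbitrary lottery, Theorem 1 supplies a regular decomposition $\mu_m$. Using B2(b), B4 and B2(a) in turn,
$$(m,d)\sim[\mu_m(\nu)/(\nu,d)]_\nu\sim\big[\mu_m(\nu)/P(t(qu(\nu,d)))\big]_\nu\sim P(u(m,d)).$$
By B5 and B6, $u$ represents $\succeq$.

Conversely, let $qu$ and $t$ be given and define $\succeq$ by (5). By Theorem 1(a), $u(L)=t(qu(L))$ for possibilistic $L$. In a compound $[p_i/L_i]_i$, foci from different parts are disjoint, so they are not nested. States that lie in no focus affect neither the balanced decomposition nor the maximum in (5). Theorem 1(b) therefore gives
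$$u([p_i/L_i]_i)=\sum_ip_i\,u(L_i). \tag{6}$$
In particular,
$$u(w)=t(qu(w)),\qquad u(K(b))=t(b),\qquad u(P(q))=q .$$
These identities give B1, B3, B6 and B7. They also show that $\succeq$ determines $qu$ and $t$. Axiom B5 is clear.

A probabilistic lottery has $u=\sum_wPl(d^{-1}(w))\,u(w)$. A possibilistic lottery has $qu=\max_wPl(d^{-1}(w))\,qu(w)$. This gives B2(a). Any regular decomposition of $m$ equals $\mu_m$, by the uniqueness in Theorem 1, so (5) and (6) give B2(b).

The first part of B4 follows from (6). For the second part, $t$ is injective, so indifferent possibilistic lotteries have the same $qu$. It remains to note that $qu([\pi_i/L_i]^\Pi_i)=\max_i\pi_i\,qu(L_i)$. ∎

For a pcb $m=\sum_ip_i\nu_i$, formula (5) becomes
$$u(m,d)=\sum_ip_i\;t\big(\max_\theta\pi_{\nu_i}(\theta)\,qu(d(\theta))\big),$$
which is the formula of [9, Theorem 5]. When $m$ is a pcb, the first half of the proof uses only pcb lotteries. It therefore determines $qu$ and $t$ from a preference on those lotteries alone, and we obtain the following.

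**Corollary 1** *A preference that satisfies B1–B7 on pcb lotteries has exactly one extension to all belief function lotteries that satisfies B1–B7.*

We next ask whether more mixtures could be made reducible. Call $W$ *rich* if every $K(b)$ is indifferent to some prize, as happens when canonical lotteries have cash equivalents.

**Theorem 3** *Suppose $\succeq$ satisfies B1–B7.*

*(i) If $W$ is rich, then a mixture is reducible iff it is regular.*

*(ii) For any $W$, all mixtures are reducible iff $qu$ takes its values in $\{\langle1,0\rangle,\langle1,1\rangle,\langle0,1\rangle\}$ and $t\langle\lambda,\rho\rangle=\alpha\lambda+(1-\alpha)(1-\rho)$ for some $\alpha\in(0,1)$.*

**Proof:** Put $\varphi(\lambda)=t\langle\lambda,1\rangle$. This function is strictly increasing.

(i) Regular mixtures are reducible by B2(b). Let $\mu$ be a reducible decomposition of $m$, and put $\beta=\mu-\mu_m$. For each $g\in[0,1]^\Theta$, richness provides an act with $qu(d(\theta))=\langle g(\theta),1\rangle$. By (5) and (6),
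$$\sum_\nu\beta(\nu)\,\varphi\big(\max_\theta\pi_\nu(\theta)g(\theta)\big)=0. \tag{7}$$

Suppose $\beta\ne0$. Among the finitely many $\nu$ with $\beta(\nu)\neq0$, choose $\nu_0$ so that the support $S$ of $\pi_0=\pi_{\nu_0}$ is maximal under inclusion. Take $0<x<x'\le\min_S\pi_0$. For $A\subseteq S$, let $g_A$ equal $x'/\pi_0$ on $A$, $x/\pi_0$ on $S\setminus A$, and 0 outside $S$. Define
$$\Delta(\nu)=\sum_{A\subseteq S}(-1)^{|A|}\varphi\big(\max_\theta\pi_\nu(\theta)g_A(\theta)\big).$$
By (7), $\sum_\nu\beta(\nu)\Delta(\nu)=0$. Also $\Delta(\nu_0)=\varphi(x)-\varphi(x')\ne0$.

Now let $\nu\ne\nu_0$ have $\beta(\nu)\ne0$, and consider the ratio $\pi_\nu/\pi_0$ on $S$.

- It is not a positive constant. If it were, maximality of $S$ would make the supports equal, and normalization would give $\nu=\nu_0$.
- If it is identically zero, then $\Delta(\nu)=0$.
- If it is not constant, let $\theta\in S$ minimize it. When $x'/x$ is close enough to 1, the maximum does not depend on whether $\theta\in A$. The terms cancel in pairs, and $\Delta(\nu)=0$.

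One choice of $x,x'$ serves for all these $\nu$. Hence $\beta(\nu_0)=0$, a contradiction. So $\mu=\mu_m$.

(ii) Suppose all mixtures are reducible. On $\Theta=\{\theta_1,\theta_2\}$, let $\nu_x=(1-x)\delta_{\{\theta_1\}}+x\delta_\Theta$. Then $u(\nu_x,d)$ is affine in $x\in[0,1]$ for each act $d$.

If $qu(w)=\langle\lambda,1\rangle$, the act $(w,\overline w)$ has utility $\varphi(\max(\lambda,x))$. For $0<\lambda<1$ this is not affine, so $\lambda\in\{0,1\}$. Taking $w=\underline w$ gives $\varphi(x)=\alpha x$, where $\alpha=t\langle1,1\rangle$.

If $qu(w)=\langle1,\rho\rangle$, the act $(w,\underline w)$ has utility $t\langle1,\max(\rho,x)\rangle$. In the same way, $\rho\in\{0,1\}$ and $t\langle1,x\rangle=1-(1-\alpha)x$.

Conversely, suppose $qu$ and $t$ have the stated form. Let $A_1$ and $A_2$ be the sets of states at which the first and the second component of $qu(d(\theta))$, respectively, equal 1. Then (5) becomes
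$$u(m,d)=\alpha Pl(A_1)+(1-\alpha)(1-Pl(A_2)).$$
This is affine in $m$, so by (6) every mixture is reducible. ∎

Part (i) has two consequences for rich $W$. First, adding any single nonregular mixture to B2(b) makes the axioms inconsistent. Second, Theorem 2 can be stated without reference to regularity in the axioms: given the others, B2(b) holds iff the decision maker's own class of reducible mixtures obeys R1–R4.

Finally, the extension is stable near the pcb class.

**Theorem 4** *Suppose $t$ is continuous. If $m$ is a pcb and $m_n\to m$ are arbitrary bpas on the same frame, then $u(m_n,d)\to u(m,d)$ for every act $d$.*

**Proof:** For a decomposition $\mu$ of $m_n$ we have $I(\mu)=H(m_n)-\int H\,d\mu$. By Theorem 1(c), $\mu_{m_n}$ maximizes $\int H\,d\mu$. Choose $\varepsilon_n\to0$ with $m_n\ge(1-\varepsilon_n)m$. Adding branches of the form $\delta_B$ to $(1-\varepsilon_n)\mu_m$ gives a decomposition of $m_n$. Hence
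$$\int H\,d\mu_{m_n}\ge(1-\varepsilon_n)\int H\,d\mu_m .$$

The consonant bpas form a compact set. Any weak limit point $\mu$ of the $\mu_{m_n}$ has barycenter $m$ and satisfies $\int H\,d\mu\ge\int H\,d\mu_m$. Write $m=\sum_ip_i\nu_i$ in blocks. For $\mu$-almost every $\nu$, the foci of $\nu$ are foci of $m$, so they lie in one block. The $\nu$ in block $i$ have total probability $p_i$ and average $\nu_i$. Strict concavity of $H$ now forces $\mu=\mu_m$.

Thus $\mu_{m_n}\to\mu_m$ weakly. The function of $\nu$ that is averaged in (5) is continuous, and the result follows. ∎

## 4 An Example

We consider a variant of Ellsberg's urn [7] with overlapping information. Of 90 balls, 15 are known to be red and 30 are known to be yellow. Another 30 are red or yellow, and the last 15 are yellow or black. With the colors written $r,y,b$,
$$m(\{r\})=\tfrac16,\quad m(\{y\})=\tfrac13,\quad m(\{r,y\})=\tfrac13,\quad m(\{y,b\})=\tfrac16 .$$
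This is not a pcb, since $\{r,y\}$ and $\{y,b\}$ overlap and are not nested.

Give every focus the weight $c=\frac12$. Then (1) holds and there are three tight chains. With $\gamma\equiv1$ each has probability $\frac13$, and the resulting mixture is a decomposition of $m$. So it is $\mu_m$.

Let $t\langle\lambda,\rho\rangle=.4\lambda+.6(1-\rho)$. This agrees with the ambiguity aversion $t\langle1,1\rangle=.4$ used in [9]. The best prize is 100 cents, the worst is 0, and $qu(30)=\langle\frac34,1\rangle$. Consider the act that pays 30 on red, 100 on yellow and 0 on black.

| Tight chain | Probability | $\pi(r),\pi(y),\pi(b)$ | Binary utility | $t$ |
|---|---|---|---|---|
| $\{r\}\subset\{r,y\}$ | $1/3$ | $1,\ \frac12,\ 0$ | $\langle\frac34,1\rangle$ | .3 |
| $\{y\}\subset\{r,y\}$ | $1/3$ | $\frac12,\ 1,\ 0$ | $\langle1,\frac12\rangle$ | .7 |
| $\{y\}\subset\{y,b\}$ | $1/3$ | $0,\ 1,\ \frac12$ | $\langle1,\frac12\rangle$ | .7 |

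The utility of the act is $17/30\approx.567$.

Other decompositions give other values. Splitting the foci into the two chains $\{r\}\subset\{r,y\}$ and $\{y\}\subset\{y,b\}$ gives $.55$. That mixture violates (1), because the chain $\{y\}\subset\{r,y\}$ would have weight $\frac23+\frac23$. Making each focus a separate branch gives $7/12\approx.583$ and also violates (1).

## 5 Related Works

The closest work is that of Giang and Shenoy [9, 10]. The binary scale, the function $t$, the pattern of the axioms and the reduction to canonical lotteries are theirs. Their representation theorems are for pcb only. Giang [8] studies the conditions under which their model is sequentially consistent. Our example on $\mathbb Z_3\times\mathbb Z_3$ concerns the same question, and its device is in the spirit of Raiffa's randomization of Ellsberg's bets [15].

Jaffray [12] applies linear utility theory to the convex set of belief functions, so that every mixture is reducible. Denœux and Shenoy [6] obtain an interval of utilities whose endpoints are linear in the masses. Smets' pignistic utility [17] is linear in the masses too. By Theorem 3(ii), mixed utility is linear in this sense only if the prizes fall into at most three indifference classes. The proof uses only consonant belief functions. So with four or more classes, no linear theory extends that of [9], whereas (5) always does.

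Several of our tools come from information theory. Up to sign, the value of (3) is Körner's entropy [14] of the graph in which two foci are adjacent when they are not nested. Its expression as a minimal mutual information, and the factorization $m=ac$, are due to [14] and [4]. The entropy of a partial order was used for sorting by Kahn and Kim [13]. The intervals in Lemma 4 are those of Cardinal et al. [2]. The requirement that a focus have the same mass in every branch where it occurs is analogous to coarsening at random, for which Gill, van der Laan and Robins [11] prove existence by a similar likelihood maximization.

To our knowledge, the rules R1–R4, the proof that they generate exactly the balanced mixtures, and the resulting utility theory for all belief functions are new.

## 6 Summary and Conclusions

Mixed utility does not need partial consonance. Four rules on compound lotteries determine one decomposition of every belief function into possibility functions. Together with the other axioms of Giang and Shenoy, they are necessary and sufficient for the representation (5). The decision maker supplies the same two functions $qu$ and $t$ as before. With rich prizes, the reducible mixtures are exactly the regular ones.

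The decomposition is continuous at every pcb, but not at every belief function. For instance, give equal masses to $\{1\},\{2\},\{1,2,3\},\{1,2,4\}$. The regular decomposition has four equally likely branches. If these masses are scaled down to make room for an arbitrarily small mass on $\{1,3\}$, it has only two. We leave open whether a natural weakening of R3 leads to a unique extension that is continuous everywhere.
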